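# Overfitting of subsampled Inexact Newton methods on nested samples: sharp exponents for the growth factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellavia, Krejić and Krklec Jerinkić proved convergence of a subsampled Newton-CG method with line search for sums and expectations of strongly convex functions. We ask whether this convergence is uniform in the dimension $n$ when every sample contains the previous one and the sample size grows by a factor $r$ per iteration. Let the Hessians of the terms have eigenvalues in $[1,\kappa]$, and fix an Armijo parameter $c\le 1/4$.

For $\kappa^{-3}\lesssim r-1\lesssim\kappa^{1/4}$ and forcing terms at most $\kappa^{-1/2}$, the answer is negative. We construct smooth problems, with rapidly varying Hessians, whose terms have a common minimizer. With high probability the iterates move away from it geometrically until the sample size is of order $n/\ln n$, whatever Hessian samples are used.

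Both exponents are sharp. Below and above this range the method converges R-linearly in mean square, with constants independent of $n$. This requires finite gradient variance at the solution, geometrically decaying line search tolerances and, above the range, randomly drawn Hessian samples.

Finally, if the gradients at the solution are bounded, we prove mean square convergence for all nested samples whose size tends to infinity, without assuming bounded iterates. Convergence sets in at sample size $O(n)$, and the error is amplified by at most $O(n^{\kappa-1})$. Our examples reach $n^{\Omega(\kappa)}$.

## 1 Introduction

We study the finite sum
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x)\tag{1}$$
and its counterpart with an unbounded sample,
$$\min_{x\in\mathbb R^n} f(x)=E\,F(x,\xi).\tag{2}$$
In the second case $f_i=F(\cdot,\xi_i)$, where the $\xi_i$ are independent copies of $\xi$. All $f_i$ are strongly convex, with Hessian eigenvalues in $[1,\kappa]$, and $x^*$ is the minimizer of $f$.

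A common way to save work is to replace $f$ at iteration $k$ by the average $f_{\mathcal N_k}$ over a sample $\mathcal N_k$ of size $N_k$, and to add data as the iterations proceed. Algorithm GIN of Bellavia, Krejić and Krklec Jerinkić [2] takes an Inexact Newton step for $f_{\mathcal N_k}$, computed by the Conjugate Gradient (CG) method, and then performs a line search on $f_{\mathcal N_k}$. For (1), it converges R-linearly under any schedule that reaches the full sample, if the line search tolerances decay R-linearly [2, Theorems 2.2 and 2.3]. For (2), it converges in mean square when $N_k\to\infty$, provided that the iterates stay in a compact set [2, Theorem 3.3]. The constants in the first result depend on the sampling errors along the iterates. The second result rests on a uniform law of large numbers and gives no rate.

One would expect a stronger statement, with constants independent of $n$, for three reasons.

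- On a fixed sample, the rate of GIN does not depend on $n$.
- The minimizer of $f_{\mathcal N_k}$ is within $\|\nabla f_{\mathcal N_k}(x^*)\|$ of $x^*$ in every dimension.
- The gradient method with step $1/\kappa$, run on the same samples, satisfies
$$\|x^{k+1}-x^*\|\le(1-1/\kappa)\|x^k-x^*\|+\|\nabla f_{\mathcal N_k}(x^*)\|/\kappa .$$

We show that this strengthening is false for GIN, and we determine, up to constants, the geometric schedules for which it fails. Let the samples be nested, with $N_k\approx N_0r^k$. Let $c\le1/4$ be the Armijo parameter and $C_0$ an absolute constant. The results for (2) are as follows.

| Growth factor | Behaviour of GIN | Statement |
|---|---|---|
| $r-1\le c/(4\kappa^3)$ | R-linear mean square convergence, uniform in $n$ | Theorem 3.1 |
| $C_0\kappa^{-3}\le r-1\le\kappa^{1/4}/C_0$ | the error can grow geometrically until $N_k$ is of order $n/\ln n$ | Corollary 2.1 |
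| $r\ge100\,\kappa^{1/4}/c$ | R-linear mean square convergence, uniform in $n$ | Theorem 3.2 |

The first and third rows assume finite gradient variance at $x^*$ and geometrically decaying line search tolerances. The third also assumes that the data influence the Hessian sample only through its size. The second row holds for all Hessian samples and all forcing terms up to $\kappa^{-1/2}$. This includes the forcing terms below $1/\kappa$ used in the local q-linear analysis of [2]. Every fixed factor, such as $r=1.1$ or $r=2$, lies in the second row when $\kappa$ is large.

The mechanism is overfitting. Each step decreases the current sample function, but it does so by moving to a distant point at which the terms already seen are unusually small. New terms raise the sample function again, and the process repeats. With a fresh sample at each iteration this cannot happen (Section 3.2). For nested samples with bounded gradients at $x^*$, Theorem 3.3 shows that it stops at sample size $O(n)$. Thus the duration of the divergent phase in our examples is optimal in $n$ up to a logarithm. The same theorem removes the bounded iterates assumption of [2] for such samples.

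The examples are worst-case constructions. The constant $C_0$ is large, and the Hessians, although Lipschitz continuous, vary very quickly on the scale of the steps. The global results of [2] place no restriction on this variation. We make no claim of divergence for large forcing terms or for special losses such as the logistic one.

Section 2 recalls the method and gives deterministic upper and lower bounds on the growth of the iterates. Section 3 contains the mean square results. Three technical lemmas are proved in the Appendix.

### 1.1 Related work

Geometrically growing samples are analysed in [3, 4, 7] for methods with prescribed step sizes. The closest positive results for nested samples are [5, 10]. Mokhtari et al. [10] take one Newton step per enlargement, assuming self-concordance and a uniform bound on the sampling error. Dereziński et al. [5] allow any linearly convergent inner method for regularized linear prediction, where successive sample functions can be compared uniformly. Our examples show that smoothness and strong convexity alone do not give GIN such a guarantee.

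Shalev-Shwartz et al. [13] showed that strongly convex sample minimizers generalize even when uniform convergence fails. Feldman [6] built convex problems with bad sample minimizers in dimension linear in the sample size. Amir, Koren and Livni [1], followed by [9, 12, 14], showed that gradient methods can be led to such points. These algorithmic lower bounds concern nonsmooth Lipschitz losses. In our setting gradient steps of length $1/\kappa$ are contractions, and the error in our examples is amplified by a power of the sample size.

We borrow two ideas from this literature. The first is Feldman's maximum over exponentially many nearly orthogonal directions. The second is to record the sample in the iterate. In particular, our proof has the two stages of Livni's reduction [9], in which a sample-dependent oracle is designed first and realized afterwards. Here the record is read by the Hessian, and every step must pass both the CG stopping test and the line search. To our knowledge, neither the divergence of a line search Newton method on nested strongly convex samples nor the two thresholds have been established before.

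## 2 Inexact Newton method on nested samples

For a finite index set $\mathcal S$, let $f_{\mathcal S}$ be the average of the $f_i$ with $i\in\mathcal S$. The norm is Euclidean.

**Assumption A1.** Each $f_i$ is twice continuously differentiable and $I\preceq\nabla^2f_i(x)\preceq\kappa I$ for all $x$.

This is Assumption A1 of [2], with the lower bound scaled to one. The method is stated below. Its line search uses tolerances $\nu_k$ in the manner of Li and Fukushima [8], and $\nu_k=0$ gives the Armijo rule.

> **Algorithm 2.1: iteration $k$ of GIN [2]**
>
> Given $x^k$, $c\in(0,1/4]$ and $\nu_k\ge0$.
>
> **Step 1.** Select a sample $\mathcal N_k$, a nonempty Hessian sample $\mathcal D_k$ and a forcing term $\eta_k\in[0,1)$. Put $g^k=\nabla f_{\mathcal N_k}(x^k)$.
>
> **Step 2.** Run CG from zero on $\nabla^2f_{\mathcal D_k}(x^k)s=-g^k$ until its iterate $s^k$ satisfies
> $$\|\nabla^2f_{\mathcal D_k}(x^k)s^k+g^k\|\le\eta_k\|g^k\|.\tag{3}$$
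>
> **Step 3.** Put $x^{k+1}=x^k+t_ks^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
> $$f_{\mathcal N_k}(x^k+ts^k)\le f_{\mathcal N_k}(x^k)+c\,t\,(g^k)^Ts^k+\nu_k.\tag{4}$$

The samples are *nested* if $\mathcal N_k\subseteq\mathcal N_{k+1}$. A *geometric schedule* is one with
$$N_k=\lceil ar^k\rceil,\qquad r>1,\qquad a\ge\frac{20r}{r-1}.\tag{5}$$
The condition on $a$ controls rounding. It gives $N_k/N_j\le1.05\,r^{k-j}$ for all $j,k$, and
$$0.9\,(r^{l-k}-r^{i-k})\le\frac{N_l-N_i}{N_k}\le1.05\,(r^{l-k}-r^{i-k}),\qquad 0\le i<l\le k.\tag{6}$$

From now on we translate so that $x^*=0$. Define the centered terms
$$\hat f_i(x)=f_i(x)-f_i(0)-\nabla f_i(0)^Tx.$$
These functions and their averages satisfy
$$\tfrac12\|x\|^2\le\hat f_{\mathcal S}(x)\le\tfrac\kappa2\|x\|^2,\qquad 2\hat f_{\mathcal S}(x)\le\|\nabla\hat f_{\mathcal S}(x)\|^2\le\kappa^2\|x\|^2.\tag{7}$$
We also write
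$$d^k=x^{k+1}-x^k,\qquad\Delta_k=-(g^k)^Td^k,\qquad V_k=\hat f_{\mathcal N_k}(x^k),\qquad W_k=\hat f_{\mathcal N_k}(x^{k+1}),$$
$$\zeta_k=\|\nabla f_{\mathcal N_k}(0)\|,\qquad e_k=\zeta_k^2/c+\nu_k,\qquad\omega=c/(4\kappa^2).$$

**Lemma 2.1** *Under A1, every iteration of GIN satisfies*
$$\|d^k\|^2\le\Delta_k\le\|g^k\|^2,\qquad\|x^{k+1}\|\le(1+\kappa)\|x^k\|+\zeta_k,\tag{8}$$
$$\tfrac c2\Delta_k\ge\omega(V_k-\zeta_k^2),\qquad W_k\le V_k-\tfrac c2\Delta_k+\tfrac1{2c}\zeta_k^2+\nu_k,\tag{9}$$
$$W_k\le(1-\omega)V_k+e_k.\tag{10}$$

*Proof.* Drop the index $k$ and let $B$ be the sampled Hessian. The CG iterate minimizes $g^Ts+\frac12s^TBs$ over a subspace containing $g$. Hence
$$-g^Ts=s^TBs\ge\|s\|^2,\qquad -g^Ts\ge\|g\|^2/\kappa.$$
Since $t\le1$, we get $\|d\|^2\le\Delta\le\|g\|\|d\|$. Together with $\|g\|\le\kappa\|x\|+\zeta$, this gives (8).

By A1, condition (4) holds for all step sizes up to $2(1-c)/\kappa$. So $t\ge1/(2\kappa)$ and $\Delta\ge\|g\|^2/(2\kappa^2)$. By (7), $2V\le2\|g\|^2+2\zeta^2$, which proves the first part of (9). Condition (4) gives $W\le V-c\Delta+\nu+\zeta\sqrt\Delta$, and Young's inequality proves the second part. Inequality (10) follows from (9). $\Box$

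### 2.1 An upper bound on the growth of the iterates

**Theorem 2.1** *Let A1 hold and let the samples be nested. Then*
$$\tfrac12\|x^{k+1}\|^2\le(1-\omega)^{k+1}\Big(\frac{N_k}{N_0}\Big)^{\kappa-1}V_0+\sum_{j=0}^k(1-\omega)^{k-j}\Big(\frac{N_k}{N_j}\Big)^{\kappa-1}e_j.\tag{11}$$

*Proof.* By (7), every new term satisfies $\hat f_i(x^{k+1})\le\kappa W_k$. Since $1-1/t\le\ln t$, it follows that
$$V_{k+1}\le\Big(1+(\kappa-1)\Big(1-\frac{N_k}{N_{k+1}}\Big)\Big)W_k\le\Big(\frac{N_{k+1}}{N_k}\Big)^{\kappa-1}W_k.$$
Apply this inequality and (10) alternately, and use $\frac12\|x^{k+1}\|^2\le W_k$. $\Box$

This proof allows the new terms to be much larger at $x^{k+1}$ than the old ones at every iteration. We now show that this can happen in whatever order the data arrive.

### 2.2 Divergence

The first lemma produces a matrix with a prescribed Newton step, by a symmetric rank-one update. The second makes prescribed matrices the Hessians of a smooth function, by a standard logarithmic cutoff. Both are proved in the Appendix.

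**Lemma 2.2** *Let $L>0$, $g$ and $s\ne0$ satisfy*
$$4\|s\|^2\le-g^Ts,\qquad2\|g\|^2\le-L\,g^Ts,\tag{12}$$
*and let $\alpha$ be the angle between $s$ and $-g$. There is a symmetric matrix $B=B(g,s)$ such that $Bs=-g$, $2I\preceq B\preceq LI$ and $LI-B$ has rank one. The first CG iterate for this system has residual norm at least $\frac12\|g\|\cos\alpha\sin\alpha$.*

**Lemma 2.3** *Let $\Phi$ be differentiable, and suppose that $\Phi-\|\cdot\|^2$ and $\frac{\kappa-1}2\|\cdot\|^2-\Phi$ are convex. Let $X$ be a finite set, and let $2I\preceq B_x\preceq(\kappa-1)I$ for $x\in X$. There is a $C^\infty$ function that satisfies A1, has a Lipschitz Hessian, and has value $\Phi(x)$, gradient $\nabla\Phi(x)$ and Hessian $B_x$ at every $x\in X$.*

**Theorem 2.2** *There is an absolute constant $C_0$ with the following property. Take a schedule (5) with*
$$C_0\kappa^{-3}\le r-1\le\kappa^{1/4}/C_0,\tag{13}$$
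*tolerances $\nu_k\ge0$, and integers $K\ge0$, $N\ge N_K$ and $n\ge C_0\kappa^2N_K\ln(eN/N_K)$. Then there are a point $x^0$, of arbitrarily large norm, and functions $f_1,\dots,f_N\in C^\infty(\mathbb R^n)$ such that:*

*a) every $f_i$ satisfies A1, has a Lipschitz Hessian and is minimized at $0$;*

*b) for all nested samples $\mathcal N_0\subset\dots\subset\mathcal N_K\subseteq\{1,\dots,N\}$ of sizes (5), all Hessian samples and all $\eta_k\le\kappa^{-1/2}$, the iterates of GIN satisfy*
$$\|x^k\|\ge\frac{e^{\mu k}}{30}\|x^0\|\quad(0\le k\le K+1),\qquad\mu=\frac{\min\{r^{-2},\,\kappa(r-1)\}}{C_0};\tag{14}$$

*c) if in addition $r-1\ge C_0/\kappa$, then b) holds for all $\eta_k\le(20r)^{-2}$, and every step is a full step that satisfies the Armijo rule.*

*Proof.* Write $x=(z,u,y)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$. In Steps 1–5 we omit $y$ and prescribe a trajectory for auxiliary functions $\phi_i(z,u)$. It consists of *moves*, which overfit the data already seen, and *waiting steps*, which make almost no progress while new data arrive. In Step 6 we force GIN to follow this trajectory.

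**Step 1: parameters.** Let $A\ge1$ be a large absolute constant, fixed in Steps 3 and 4. The symbol $O(1)$ denotes a quantity bounded by an absolute constant independent of $A$. Put
$$L=\kappa-3,\qquad\tau=\frac1{64r^2},\qquad q=1-\tau,\qquad\Lambda=\frac{\tau L}4,\qquad\delta=1-\frac1r,$$
$$T=\Big\lceil\frac A{\Lambda\tau\delta}\Big\rceil,\qquad G=2000A,\qquad u_*=GL^{-3/2},\qquad U=Lu_*^2.$$
If $C_0$ is large in terms of $A$, then (13) implies
$$\Lambda\tau\ge200A,\qquad Lu_*\le\tfrac13,\qquad\text{and, if }T\ge2,\quad T\delta\le\frac{2A}{\Lambda\tau}\le\frac1{100},\quad TU\le\tau.\tag{15}$$
Indeed, (13) makes both $\kappa$ and $\kappa/r^4$ large, and $\Lambda\tau=L/(2^{14}r^4)$. This gives all claims but the last. If $T\ge2$, then $r\le1.01$, $\tau\ge1/66$ and $T\le O(1)A/(\kappa(r-1))$. Hence $TU\le O(1)A^3/C_0$, which gives the last claim. The same bound on $T$ shows that $T=1$ when $r-1\ge C_0/\kappa$. Note also that (15) implies $\kappa^{-1/2}\le(20r)^{-2}$.

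Move $j$ takes place at iteration $k_j$, where
$$k_0=0,\qquad k_1=1,\qquad k_j=2+(j-2)T\quad(j\ge2).$$
All other iterations are waiting steps. Let $S_j=\mathcal N_{k_j-1}$ for $j\ge1$, and $S_j=\emptyset$ for $j\le0$. The fractions
$$p_j=1-\frac{|S_{j-2}|}{N_{k_j}},\qquad p_j'=\frac{|S_{j-1}|-|S_{j-2}|}{N_{k_j}}$$
depend only on the schedule. We claim that
$$\Lambda\tau p_j\ge A/2\ \ (j\ge0),\qquad p_j'\ge16\tau p_j\ \ (j\ge4),\qquad\Lambda p_j\le420A\ \ (j\ge3,\ T\ge2).\tag{16}$$
For $j\le2$ we have $p_j=1$, and (15) applies. For $j\ge3$ the lag $k_j-(k_{j-2}-1)$ lies between $T$ and $3T$, so (6) gives
$$0.9(1-r^{-T})\le p_j\le3.15(1-r^{-T}).$$
By (15), $r^{1-T}\ge0.99$ and $0.99\,T\delta\le1-r^{-T}\le T\delta$. This proves the first and third claims. For $j\ge4$, (6) gives
$$p_j'\ge0.9\,r^{-T-1}(1-r^{-T})\ge p_j/(4r^2),$$
which is the second.

**Step 2: auxiliary functions.** Choose a family $\mathcal W$ of unit vectors in $\mathbb R^{n-2}$. It consists of three vectors $v_{-2},v_{-1},v_0$ and one vector $w_S$ for each nonempty $S\subseteq\{1,\dots,N\}$ with $|S|\le N_K$. We require
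$$|w^Tw'|\le\varepsilon:=1/(10L)\quad\text{for distinct members }w,w'.$$
By Hoeffding's inequality, normalized random sign vectors have this property with positive probability when $n-2>4\varepsilon^{-2}\ln|\mathcal W|$. Since $|\mathcal W|\le3+(eN/N_K)^{N_K}$, the assumed dimension suffices.

Let $\mathcal W_i=\mathcal W\setminus\{w_S:i\in S\}$, and define
$$\psi_i(z)=\min_{z'}\Big\{\frac{\Lambda}{2(1-\tau/4)}\max_{w\in\mathcal W_i}(w^Tz')^2+\frac L2\|z-z'\|^2\Big\},$$
$$\phi_i(z,u)=\psi_i(z)+\|z\|^2+\frac L2u^2.$$
As a Moreau envelope, $\psi_i$ is convex with $L$-Lipschitz gradient. Moreover,
$$\psi_i(\lambda z)=\lambda^2\psi_i(z)\ \ (\lambda\in\mathbb R),\qquad0\le\psi_i(z)\le\Lambda\max_{w\in\mathcal W_i}(w^Tz)^2,\qquad\|\nabla\psi_i\|^2\le2L\psi_i.\tag{17}$$

Suppose that some $w\in\mathcal W_i$ satisfies $|w'^Tz|<(1-\tau/2)|w^Tz|$ for all other $w'\in\mathcal W_i$. Then
$$\psi_i=\tfrac\Lambda2(w^T\cdot)^2\quad\text{near }z.\tag{18}$$
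To see this, keep only $w$ in the maximum. The resulting lower bound is $\frac\Lambda2(w^Tz)^2$, attained at $z'=z-\frac\tau4(w^Tz)w$. At that $z'$, the full maximum is still attained by $w$.

Given nested samples, put $v_j=w_{S_j}$ for $j\ge1$. For every $j\ge-2$ we then have $v_j\in\mathcal W_i$ if and only if $i\notin S_j$. Let
$$z_j=qv_{j-2}+v_{j-1}.$$
Since $\varepsilon<\tau/4$, we have $1\le\|z_j\|^2\le2$. The inner products of $z_j$ with $v_{j-1}$ and $v_{j-2}$ are within $\varepsilon$ of $1$ and $q$. Those with other members of $\mathcal W$ are at most $2\varepsilon$ in modulus. Therefore, up to errors $O(1)$,
$$\big(\psi_i(z_j),\nabla\psi_i(z_j)\big)=\begin{cases}(\Lambda/2,\ \Lambda v_{j-1}),&i\notin S_{j-1},\\(\Lambda q^2/2,\ \Lambda qv_{j-2}),&i\in S_{j-1}\setminus S_{j-2},\\(0,\ 0),&i\in S_{j-2}.\end{cases}\tag{19}$$
In the first two cases (18) applies, with $w=v_{j-1}$ and $w=v_{j-2}$ respectively. The third case follows from (17).

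The trajectory starts at $R_0(z_0,u_*)$. For $k_{j-1}<k\le k_j$, its $k$-th point has the form $R_k(z_j,\pm u_*)$ with $R_k>0$. By homogeneity we may take $R_k=1$ when checking one step. We write $x=(z_j,u)$ for the current point, $\phi=\phi_{\mathcal N_k}$ and $g=\nabla\phi(x)$. The displacement is $d$, and $\Delta=-g^Td$.

**Step 3: moves.** At $k=k_j$ we go to $\rho(z_{j+1},u)$, where $\rho=1/2$ for $j\le3$ and $\rho=1/q$ for $j\ge4$. Thus
$$d=\big(\rho v_j-(1-\rho q)v_{j-1}-qv_{j-2},\ (\rho-1)u\big),\qquad\|d\|\le2.$$
Write $p=p_j$ and $p'=p_j'$, and give the vectors $v_l$ a zero $u$-component. Applying (19) at $z_j$ and $z_{j+1}$ gives
$$\begin{aligned}g&=\Lambda\big((p-p')v_{j-1}+p'qv_{j-2}\big)+O(1),\\\Delta&=\Lambda\big((p-p')(1-\rho q)+p'q^2\big)+O(1),\\\phi(x)-\phi(x+d)&\ge\tfrac\Lambda2\big((p-p')(1-\rho^2)+p'q^2\big)-O(1).\end{aligned}$$
Let $\bar p=p$ for $j\le3$ and $\bar p=p'$ for $j\ge4$. In the latter case $\rho q=1$, and (16) gives $(\rho^2-1)p\le3\tau p\le\frac3{16}p'$. Since $q^2\ge15/16$, in both cases
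$$\tfrac12\Lambda\bar p-O(1)\le\Delta\le\Lambda\bar p+O(1),\qquad\phi(x)-\phi(x+d)\ge\tfrac38\Lambda\bar p-O(1).$$
By (16), $\Lambda\bar p\ge16\Lambda\tau p\ge8A$. For large $A$ we conclude that
$$\Delta\ge\tfrac25\Lambda\bar p\ge16,\qquad\|g\|\le2\Lambda p,\qquad\phi(x)-\phi(x+d)>\Delta/4.$$
So the direction $s=d$ passes the Armijo test strictly with $t=1$. It also satisfies (12), because $4\|d\|^2\le16\le\Delta$ and
$$2\|g\|^2\le8\Lambda^2p=2L\Lambda\tau p\le L\Delta.$$

It remains to bound the angle. We have $\cos\alpha\ge\frac25\Lambda\bar p/(4\Lambda p)\ge1.6\tau$. Also $v_j^Td\ge0.49$, whereas $v_j^Tg=O(1)$ and $\|g\|\ge\Delta/2\ge A$. For large $A$, the distance from $d$ to the line spanned by $g$ therefore exceeds $2/5$. Hence $\sin\alpha>1/5$, and
$$\tfrac12\cos\alpha\sin\alpha>0.16\,\tau=(20r)^{-2}.\tag{20}$$

**Step 4: waiting steps.** Here $T\ge2$ and $k_{j-1}<k<k_j$ for some $j\ge3$. The fraction of $\mathcal N_k$ outside $S_{j-2}$ is at most $p_j$. By (16) and (19), for large $A$,
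$$\|g\|\le420A+O(1)\le G/4.$$
Let $\beta=z_j^T\nabla_z\phi(x)$. Then $\beta\ge2\|z_j\|^2\ge2$, and consequently $\|g\|\ge2$. We go to
$$(1-\gamma)(z_j,-u),\qquad\gamma=U/\beta\le U/2\le u_*/6.$$
Thus $d=(-\gamma z_j,-(2-\gamma)u)$ and $u_*\le\|d\|\le\sqrt5\,u_*$. By homogeneity,
$$\phi(x+\lambda d)=\tfrac\beta2(1-\lambda\gamma)^2+\tfrac U2\big(1-\lambda(2-\gamma)\big)^2=\phi(x)-\lambda\Delta+\tfrac12\lambda^2H,$$
where
$$\Delta=(3-\gamma)U,\qquad H=(4-3\gamma+\gamma^2)U,\qquad\Delta<H\le\tfrac43\Delta.$$
So $\phi(x+\lambda d)>\phi(x)$ for every $\lambda\ge2$, while $\phi(x+d)\le\phi(x)-\Delta/3$.

Let $t$ be the power of two in $[8/L,16/L)$, and take the direction $s=d/t$. Armijo backtracking along $s$ rejects every step size larger than $t$ and accepts $t$, in each case strictly. Since $2.5U\le\Delta\le3U$, we have
$$4\|d\|^2\le20u_*^2\le t\Delta,\qquad2\|g\|^2\le G^2/8\le L\Delta/t,$$
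which is (12). The same bounds give $4/\sqrt L\le\cos\alpha\le\frac32Lu_*\le\frac12$. Therefore
$$\tfrac12\cos\alpha\sin\alpha>\kappa^{-1/2}.\tag{21}$$

**Step 5: growth.** Let $J$ be the number of moves with $j\ge4$ among the first $k$ iterations. Since $k_j\le jT$, we have $J\ge k/T-4$. These iterations also contain at most four moves with factor $1/2$, and at most $J+2$ runs of waiting steps. By (15), each run multiplies the scale by at least $1-TU/2\ge1-\tau/2$. Using $(1-\tau/2)/q\ge e^{\tau/2}$ and $\tau\le1/64$, we obtain
$$R_k\ge\tfrac1{16}(1-\tau/2)^{J+2}q^{-J}R_0\ge\tfrac1{17}e^{\tau k/(2T)}R_0.\tag{22}$$
If $T=1$, then $\tau/(2T)=1/(128r^2)$. If $T\ge2$, the bounds of Step 1 give $\tau/(2T)\ge\kappa(r-1)/C_0$ for large $C_0$. In both cases $\tau/(2T)\ge\mu$.

**Step 6: realization.** Call $(\mathcal N_0,\dots,\mathcal N_{k-1})$ the *history* at iteration $k$. We claim that it determines the current point, the sample gradient and the prescribed direction.

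Argue by induction on $k$. An index $i$ that is new at iteration $k$ lies outside $S_{j-1}$. By (18), its gradient at the current point is the same whichever index it is. Hence the history determines $g$, and with it any waiting step. The target of a move involves in addition only $S_j=\mathcal N_{k-1}$. This proves the claim. In particular, the matrix $B_k$ given by Lemma 2.2 depends only on the history. The prescribed step size $t_k$ depends only on $k$.

There are finitely many sequences of samples. The increases of $\phi$ at rejected trial points are positive and proportional to $R_0^2$. We take $R_0$ so large that they all exceed $\max_{k\le K}\nu_k$.

The last variable will record the history. For $b_i\in(2,3)$, put
$$\Phi_i(z,u,y)=\phi_i(z,u)+\tfrac12b_iy^2,\qquad\tilde B_k=\operatorname{diag}(B_k,L).$$
Exact solves with $\tilde B_k$, followed by the step sizes $t_k$, reproduce the trajectory in $(z,u)$ and give
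$$y^k=y^0\prod_{l<k}\Big(1-\frac{t_l}{LN_l}\sum_{i\in\mathcal N_l}b_i\Big).$$
The product is a polynomial in $b$. Its irreducible factors determine the sets $\mathcal N_l$, and inclusion determines their order. Different histories, of equal or different lengths, thus give different polynomials. Choose $b$ at which these finitely many polynomials take different values. For $y^0\ne0$, different histories then lead to different points $x^k$.

The line search decisions and the bounds (20) and (21) on the first relative CG residual are finitely many strict inequalities. They persist when $y^0$ is small enough. We also arrange that $\|x^0\|\le\sqrt3R_0$. For the stated forcing terms, the first CG iterate fails (3). Since $\tilde B_k$ has only two distinct eigenvalues, the second CG iterate is the exact solution.

Finally, let $X$ consist of the origin and all iterates and trial points of all these trajectories. Assign $\tilde B_k$ to the corresponding point $x^k$, $k\le K$. This is consistent because these points are distinct. Assign $2I$ to the other points of $X$. Let $f_i$ be the function obtained from $\Phi_i$ by Lemma 2.3.

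Then a) holds. All $f_i$ have Hessian $\tilde B_k$ at $x^k$, so the choice of $\mathcal D_k$ is irrelevant. By induction GIN follows the prescribed trajectory, and (14) follows from (22) and $\|x^k\|\ge R_k$. If $r-1\ge C_0/\kappa$, then $T=1$ and only moves occur, which gives c). $\Box$

**Corollary 2.1** *Let (5) and (13) hold, and let $n\ge3C_0\kappa^2N_K\ln N_K$. There are a starting point of arbitrarily large norm and a problem (2) satisfying A1, with every $F(\cdot,\xi)$ minimized at $0$, for which the following holds. With probability at least $1-1/N_K$, GIN with $\mathcal N_k=\{1,\dots,N_k\}$ satisfies (14) for all Hessian samples and all $\eta_k\le\kappa^{-1/2}$.*

*Proof.* Apply Theorem 2.2 with $N=N_K^3$, and let $F(\cdot,\xi)$ be one of the $N$ functions, chosen uniformly. The first $N_K$ draws are distinct with probability at least $1-1/N_K$. On that event Theorem 2.2 b) applies. $\Box$

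For a fixed schedule and fixed $\kappa$, the growth thus lasts until the sample size is of order $n/\ln n$. If moreover $r-1\le1/\kappa$, then $\mu\ge\kappa\ln r/(4C_0)$, and (14) gives
$$\|x^K\|^2\ge\frac1{900}\Big(\frac{N_K}{2N_0}\Big)^{\kappa/(2C_0)}\|x^0\|^2.\tag{23}$$
So the exponent $\kappa-1$ in Theorem 2.1 is optimal up to an absolute factor.

For the finite sum we may take $N=N_K$, so that the full sample is reached at iteration $K$. The proof of [2, Theorem 2.3] bounds the optimality gap by $\hat\rho^k(f(x^0)-f(x^*)+Q)$, with $\hat\rho<1$ and an unspecified $Q$. By (23), $Q$ may have to be $N^{\Omega(\kappa)}$ times the initial gap, for every ordering of the data.

## 3 Mean square convergence

We now consider problem (2) and show that the range (13) cannot be enlarged by more than constant factors. All forcing terms in $[0,1)$ are allowed in this section.

**Assumption B1.** The $\xi_i$ are independent copies of $\xi$, and $\mathcal N_k=\{1,\dots,N_k\}$ with $N_k$ nondecreasing. The quantities $x^0$, $N_k$ and $\nu_k$ are deterministic, $\nu_k\le\bar\nu$, and $E\|\nabla F(x^*,\xi)\|^2\le\sigma^2$.

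Under A1 and B1 we may differentiate under the expectation. Hence $E\zeta_k^2\le\sigma^2/N_k$, and $\hat f:=f-f(0)=E\hat f_i$ satisfies (7). Put $\mathcal E=\|x^0\|^2+\sigma^2+\bar\nu$. For tolerances $\nu_k\le\bar\nu\theta^k$ with $\theta\in(0,1)$, we seek the estimate
$$E\|x^k-x^*\|^2\le C\rho^k\mathcal E,\qquad\text{with $C$ and $\rho<1$ depending only on }\kappa,c,r,\theta.\tag{24}$$
By Corollary 2.1, no such estimate holds in the range (13).

### 3.1 Slowly growing samples

**Theorem 3.1** *Let A1, B1 and (5) hold, with $\nu_k\le\bar\nu\theta^k$. If $r-1\le c/(4\kappa^3)$, then (24) holds.*

*Proof.* We have $r-1\le\omega/\kappa$, so $(1-\omega)r^{\kappa-1}\le e^{-\omega/\kappa}<1$. Take expectations in (11), and use
$$N_k/N_j\le1.05\,r^{k-j},\qquad V_0\le\tfrac\kappa2\|x^0\|^2,\qquad Ee_j\le\sigma^2r^{-j}/c+\bar\nu\theta^j.$$
The convolution of two geometrically decaying sequences decays geometrically. $\Box$

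### 3.2 Rapidly growing samples

For large $r$ most of each sample is new. We show that a single Newton-CG step cannot overfit the new part. This needs a restriction on the Hessian sample.

**Assumption B2.** The set $\mathcal D_k$ consists of the first $D_k$ elements in an ordering of $\mathcal N_k$. The orderings are independent of the data. The numbers $D_k$ and $\eta_k$ are measurable functions of the orderings and of the data seen up to iteration $k$, including the current sample.

This covers uniformly drawn Hessian samples of adaptive size, as in the method GIN-R of [2]. By conditioning we may regard the orderings as fixed. Let
$$\mathcal B_k=\mathcal N_k\setminus\mathcal N_{k-1},\qquad\mathcal B_0=\mathcal N_0,\qquad h_k=\hat f_{\mathcal B_k}-\hat f.$$
The next lemma is proved in the Appendix.

**Lemma 3.1** *Let A1, B1 and B2 hold. For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$ and $\kappa$, with the following property. If $N_k\ge C_\epsilon$ and $|\mathcal B_k|\ge N_k/2$, then for both $x=x^k$ and $x=x^{k+1}$,*
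$$E\big(|h_k(x)|+\|\nabla h_k(x)\|^2\big)\le\epsilon E\|x^k\|^2+C_\epsilon\sigma^2/N_k.$$

**Theorem 3.2** *Let A1, B1, B2 and (5) hold, with $\nu_k\le\bar\nu\theta^k$. If $r\ge100\,\kappa^{1/4}/c$, then (24) holds.*

*Proof.* Put $\pi_{k,j}=|\mathcal B_j|/N_k$. Then $\pi_{k,k}\ge1/2$ and $\sum_{j\le k-m}\pi_{k,j}\le2r^{-m}$. Since $x^{k+1}$ is independent of the data in $\mathcal B_{k+1}$,
$$EV_{k+1}=EW_k+\pi_{k+1,k+1}E\big(\hat f(x^{k+1})-W_k\big),\qquad\hat f(x^{k+1})-W_k=-\sum_{j\le k}\pi_{k,j}h_j(x^{k+1}).\tag{25}$$
We bound the last expression from above by nonnegative terms, so the factor $\pi_{k+1,k+1}$ can be dropped.

Fix $m_0$ with $2\kappa r^{-m_0}\le\omega/4$. By (7), $-h_j(x^{k+1})\le\hat f(x^{k+1})\le\kappa W_k$. So the batches $j\le k-m_0$ contribute at most $\frac\omega4W_k\le\frac\omega4(V_k+e_k)$.

For the recent batches, let $\mathcal R_k$ denote any nonnegative remainder such that, for every $\epsilon>0$,
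$$E\mathcal R_k\le\sum_{i=k-m_0}^k\Big(\epsilon EV_i+C_\epsilon\Big(\frac{\sigma^2}{N_i}+\nu_i\Big)\Big)\qquad(k\ge k_\epsilon).\tag{26}$$
Here $C_\epsilon$ and $k_\epsilon\ge m_0$ depend only on $\epsilon,\kappa,c,r$. Let $k-m_0<j\le k$ and $x\in\{x^j,x^{j+1}\}$. By Lemma 3.1, $|h_j(x)|$ is such a remainder. So is $\|\nabla h_j(x)\|\|x^l\|$ for $j\le l\le k+1$. This follows from Lemma 3.1, Young's inequality and the bounds $\|x^i\|^2\le2V_i$ and $\|x^{k+1}\|^2\le2V_k+2e_k$.

Let $J(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x)$ be the Bregman divergence of $f$, and put $J_i=J(x^{i+1},x^i)$. We use three estimates.

First, let $j=k-m$ with $0\le m<m_0$. The function $\hat f+h_j$ is convex, so it lies above its tangent plane at $x^{j+1}$. This gives
$$-h_j(x^{k+1})\le J(x^{k+1},x^{j+1})+\mathcal R_k.\tag{27}$$

Second, with $i$ and $l$ ranging over $j+1,\dots,k$,
$$J(x^{k+1},x^{j+1})=\sum_iJ_i+\sum_{i<l}\big(\nabla f(x^{i+1})-\nabla f(x^i)\big)^Td^l.$$
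Smoothness and strong convexity give $\|\nabla f(x^{i+1})-\nabla f(x^i)\|^2\le2\kappa J_i$ and $\|d^l\|^2\le2J_l$. Each cross term is therefore at most $\sqrt\kappa(J_i+J_l)$, and
$$J(x^{k+1},x^{j+1})\le\big(1+(m-1)\sqrt\kappa\big)\sum_{i=k-m+1}^kJ_i.\tag{28}$$

Third, let $k-m_0<i\le k$. By (4), the Bregman divergence of $f_{\mathcal N_i}$ at $(x^{i+1},x^i)$ is at most $\Delta_i+\nu_i$. That of $f_{\mathcal B_i}$ is at most twice as large, because all terms are convex and $\pi_{i,i}\ge1/2$. It differs from $J_i$ by $h_i(x^{i+1})-h_i(x^i)-\nabla h_i(x^i)^Td^i$. Hence
$$J_i\le2\Delta_i+\mathcal R_k.\tag{29}$$

Insert (27)–(29) into (25). Bound $W_k$ by (9), and use half of the decrease in the form $\frac c4\Delta_k\ge\frac\omega2(V_k-\zeta_k^2)$. We obtain
$$EV_{k+1}\le\Big(1-\frac\omega4\Big)EV_k-\frac c4E\Delta_k+\sum_{m=1}^{m_0-1}\frac{4(1+(m-1)\sqrt\kappa)}{r^m}\sum_{i=k-m+1}^kE\Delta_i+E\mathcal R_k.\tag{30}$$

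Take $\epsilon=2^{-m_0-1}\omega/8$ in (26). Choose $\lambda\in(1,2]$ with $\lambda(1-\omega/8)<1$ and $\lambda\theta<1$. Multiply (30) by $\lambda^k$ and sum over $k_\epsilon\le k\le K$. In the double sum, the total coefficient of $\lambda^iE\Delta_i$ is at most
$$4\sum_{m\ge1}\Big(\frac2r\Big)^m\big(1+(m-1)\sqrt\kappa\big)\le\frac{16}r+\frac{64\sqrt\kappa}{r^2}\le\frac c4.$$
For $i\ge k_\epsilon$ these terms are absorbed by the negative ones. By (8), $EV_i$ and $E\Delta_i$ are at most $C\mathcal E$ for $i\le k_\epsilon$. The series $\sum_i\lambda^i(\sigma^2/N_i+\nu_i)$ is also at most $C\mathcal E$. Thus $\Sigma=\sum_{k=k_\epsilon}^K\lambda^kEV_k$ satisfies
$$\lambda^{-1}\Sigma\le(1-\omega/8)\Sigma+C\mathcal E.$$
So $\Sigma$ is bounded by a constant times $\mathcal E$, uniformly in $K$. By (7), (24) holds with $\rho=1/\lambda$. $\Box$

The term $\sqrt\kappa/r^2$ comes from the batch that is two iterations old. This is the batch, of weight $p_j'\approx r^{-2}$, that pays for the moves in Theorem 2.2 when $r$ is large.

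Lemma 3.1 also shows that the divergence is caused by reusing data. Suppose that the samples have sizes (5) but are pairwise disjoint, and keep the other assumptions of Theorem 3.2 except the bound on $r$. The proof of the lemma applies with $\mathcal B_k=\mathcal N_k$, and now $EV_{k+1}=EW_k-Eh_k(x^{k+1})$. Taking $\epsilon=\omega/4$ and using (10), we get
$$EV_{k+1}\le(1-\omega/2)EV_k+C\sigma^2/N_k+\nu_k$$
once $N_k\ge C_\epsilon$. The earlier iterations are controlled by (8). Hence (24) holds for disjoint samples with every $r>1$.

### 3.3 Arbitrary growth without bounded iterates

**Theorem 3.3** *Let A1 and B1 hold, with $N_k\to\infty$ and $\|\nabla F(x^*,\xi)\|\le\sigma$ almost surely. There is $C$, depending only on $\kappa$ and $c$, such that*
$$E\hat f(x^{k+1})\le\Big(1-\frac\omega2\Big)E\hat f(x^k)+\frac{C\mathcal E}{N_k}+2\nu_k\qquad\text{whenever }N_k\ge Cn,\tag{31}$$
*and*
$$\sup_kE\|x^k-x^*\|^2\le Cn^{\kappa-1}\mathcal E.\tag{32}$$
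*If $\nu_k\to0$, then $x^k\to x^*$ in mean square.*

*Proof.* By (11), both $\|x^k\|^2$ and $\|x^{k+1}\|^2$ are at most $C_1N_k^{\kappa-1}\mathcal E$ almost surely, with $C_1=C_1(\kappa,c)$. We may assume $\mathcal E>0$. Put $\epsilon=\omega/4$, and let $A_k$ be the event that $|\hat f_{\mathcal N_k}-\hat f|\le\epsilon\hat f$ on the set
$$\mathcal E/N_k\le\|x\|^2\le C_1N_k^{\kappa-1}\mathcal E.$$

This set is covered by at most $C_2\ln(2N_k)$ shells $\{R\le\|x\|\le2R\}$. Each shell has an $\epsilon R/(8\kappa)$-net with at most $(1+32\kappa/\epsilon)^n$ points. On the ball of radius $2R$, the difference $\hat f_{\mathcal N_k}-\hat f$ is $2\kappa R$-Lipschitz and $0\le\hat f_i\le2\kappa R^2$. On the shell, $\hat f\ge R^2/2$. It therefore suffices that the difference be at most $\epsilon R^2/4$ in modulus on each net. Hoeffding's inequality gives
$$P(A_k^c)\le2C_2\ln(2N_k)\Big(1+\frac{32\kappa}\epsilon\Big)^n\exp\Big(-\frac{\epsilon^2N_k}{32\kappa^2}\Big)\le N_k^{-\kappa}$$
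when $N_k\ge C_3n$. Here $C_2$ and $C_3$ depend only on $\kappa$ and $c$.

On $A_k$ we have $|\hat f_{\mathcal N_k}-\hat f|\le\epsilon\hat f+\kappa\mathcal E/N_k$ at both $x^k$ and $x^{k+1}$. By (10),
$$(1-\epsilon)\hat f(x^{k+1})\le(1-\omega)(1+\epsilon)\hat f(x^k)+e_k+2\kappa\mathcal E/N_k.$$
Moreover $(1-\omega)(1+\epsilon)\le(1-\omega/2)(1-\epsilon)$. The complement of $A_k$ contributes at most $\kappa C_1\mathcal E/N_k$ to $E\hat f(x^{k+1})$. This proves (31).

Let $k_*$ be the first index with $N_k\ge C_3n$. For $k\le k_*$, the bound at the start of the proof gives $\|x^k\|^2\le C_1(C_3n)^{\kappa-1}\mathcal E$. Iterating (31) from $k_*$ yields (32) and the convergence. $\Box$

By Corollary 2.1, the condition $N_k\ge Cn$ in (31) cannot be replaced by a threshold of order $o(n/\ln n)$. By (23), the factor $n^{\kappa-1}$ in (32) cannot be reduced below order $(n/\ln n)^{\kappa/(2C_0)}$ when $\kappa$ is large. We leave open the logarithmic gap and the best constant in this exponent.

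## 4 Appendix

**Proof of Lemma 2.2.** By (12) and the Cauchy–Schwarz inequality, $-g^Ts\le\frac L2\|s\|^2$. So $w=Ls+g$ satisfies $w^Ts>0$. Put
$$B=LI-\frac{ww^T}{w^Ts}.$$
Then $Bs=-g$. The only eigenvalue of $B$ different from $L$ is
$$\ell=\frac{-w^Tg}{w^Ts}=\frac{-Lg^Ts-\|g\|^2}{L\|s\|^2+g^Ts}\ge\frac{-g^Ts}{2\|s\|^2}\ge2.$$
The first CG iterate $s_1$ is a multiple of $g$. Its residual norm is
$$\|B(s_1-s)\|\ge\ell\|s\|\sin\alpha\ge\tfrac12\|g\|\cos\alpha\sin\alpha.\qquad\Box$$

**Proof of Lemma 2.3.** Convolve $\Phi$ with a smooth probability density of small support. The result has Hessian eigenvalues in $[2,\kappa-1]$ and bounded third derivatives. As the support shrinks, its values and gradients on $X$ tend to those of $\Phi$. Correct the remaining errors by adding affine functions multiplied by fixed bump functions, which have disjoint supports and equal one near the points of $X$. For a narrow enough density, we obtain a smooth $\tilde\Phi$ with the required values and gradients, and with Hessian eigenvalues in $[\frac32,\kappa-\frac12]$.

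Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and zero on $[-1,\infty)$. For each $x\in X$, put $M_x=B_x-\nabla^2\tilde\Phi(x)$ and add to $\tilde\Phi$ the function
$$x+h\mapsto\tfrac12\chi(\epsilon\ln\|h\|)\,h^TM_xh.$$
It is quadratic near $x$ and is supported in $\|h\|\le e^{-1/\epsilon}$. Its Hessian is $\chi M_x+O(\epsilon\|M_x\|)$. For small $\epsilon$ the supports are disjoint, and on each of them the Hessian of the sum is
$$(1-\chi)\nabla^2\tilde\Phi(x)+\chi B_x+o(1),$$
uniformly as $\epsilon\to0$. So A1 holds for small $\epsilon$. The values and gradients on $X$ are unchanged, and the Hessians there are $B_x$. All corrections are smooth with compact support, so the third derivatives remain bounded. $\Box$

**Proof of Lemma 3.1.** Fix $\epsilon'\in(0,1)$ and write $N=N_k$. Constants $C$ depend only on $\epsilon'$ and $\kappa$.

*A finite family of polynomials.* We use two standard properties of CG applied to $Bs=-g$ with $I\preceq B\preceq\kappa I$; see [11]. Its $i$-th iterate is $s_i=-P(B)g$, where
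$$P(t)=\frac1t\Big(1-\prod_{l\le i}(1-t/\mu_l)\Big)$$
and the Ritz values $\mu_l$ lie in $[1,\kappa]$. Also,
$$\|s_i+B^{-1}g\|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^i\|g\|.$$
Hence there is $i_0=i_0(\epsilon',\kappa)$ such that all iterates after $s_{i_0}$ are within $\epsilon'\|g\|/2$ of it. For $i\le i_0$, the polynomials $P$, multiplied by step sizes in $[0,1]$, have bounded degree and bounded coefficients. So there is a finite family $\mathcal P$, depending only on $\epsilon'$ and $\kappa$, such that
$$\|d^k+P(\nabla^2f_{\mathcal D_k}(x^k))g^k\|\le\epsilon'\|g^k\|\quad\text{for some }P\in\mathcal P.\tag{33}$$

*A predictable set close to $x^{k+1}$.* Let $\mathcal I$ consist of the indices of $\mathcal B_k$ that are not among the first $\lfloor\sqrt N\rfloor$ in the ordering. Write $E'$ for expectation conditional on all data outside $\mathcal I$. Under this conditioning $x^k$ is fixed; put $R=\|x^k\|$. For independent centered vectors with $\|Y_i\|\le b$, expansion of the fourth power gives
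$$E\|Y_1+\dots+Y_l\|^4\le3l^2b^4.\tag{34}$$

Let $B_D$ be the average Hessian at $x^k$ over the first $D$ indices, and put
$$\bar B_D=E'B_D,\qquad\hat g=\nabla\hat f_{\mathcal N_k}(x^k),\qquad\bar g=E'\hat g.$$
Then $\|\bar g\|\le\kappa R$, $E'\|\hat g-\bar g\|^2\le\kappa^2R^2/N$ and $\|g^k-\hat g\|=\zeta_k$.

For $D\le\sqrt N$ we have $B_D=\bar B_D$. For larger $D$, (34) gives $E'\|(B_D-\bar B_D)v\|^4\le3\kappa^4\|v\|^4/D^2$ for every fixed $v$. Apply this to each term of
$$(B_D^l-\bar B_D^l)\bar g=\sum_{i<l}B_D^i(B_D-\bar B_D)\bar B_D^{l-1-i}\bar g,$$
and sum over $D>\sqrt N$ and $P\in\mathcal P$. The result is
$$E'\max_{D,P}\|(P(B_D)-P(\bar B_D))\bar g\|^4\le CR^4N^{-1/2}.$$

The set
$$Z=\{x^k\}\cup\{x^k-P(\bar B_D)\bar g:\ P\in\mathcal P,\ 1\le D\le N\}$$
is fixed under the conditioning. It has at most $CN$ points, each of norm at most $CR$. Let $\varrho$ be the distance from $x^{k+1}$ to $Z$. By (33) and the preceding bounds,
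$$E\varrho^2\le\big(4\kappa^2\epsilon'^2+CN^{-1/4}\big)ER^2+C\sigma^2/N.\tag{35}$$

*The sampling error.* For $z\in Z$, the at most $\sqrt N$ indices of $\mathcal B_k\setminus\mathcal I$ contribute at most $CR^2/\sqrt N$ to $|h_k(z)|$ and $CR/\sqrt N$ to $\|\nabla h_k(z)\|$. The other terms are conditionally independent and centered. Apply (34), sum the fourth moments over $Z$, and use Jensen's inequality. This gives
$$E'\max_Z|h_k|+E'\max_Z\|\nabla h_k\|^2\le CR^2N^{-1/4}.\tag{36}$$
Since $x^k\in Z$, the claim for $x^k$ follows.

The gradient of $h_k$ is $\kappa$-Lipschitz and vanishes at zero. Therefore
$$\|\nabla h_k(x^{k+1})\|\le\max_Z\|\nabla h_k\|+\kappa\varrho,\qquad|h_k(x^{k+1})|\le\max_Z|h_k|+\kappa(\|x^{k+1}\|+\varrho)\varrho.$$
Use $\|x^{k+1}\|\varrho\le\epsilon'\|x^{k+1}\|^2+\varrho^2/\epsilon'$, together with (8), (35) and (36). The expectation in the lemma is then at most
$$\big(C_\kappa\epsilon'+CN^{-1/4}\big)ER^2+C\sigma^2/N,$$
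where $C_\kappa$ depends only on $\kappa$. Choose first $\epsilon'$ small and then $N$ large. $\Box$

## References

[1] I. Amir, T. Koren, R. Livni, SGD generalizes better than GD (and regularization doesn't help), COLT, 2021.

[2] S. Bellavia, N. Krejić, N. Krklec Jerinkić, Subsampled Inexact Newton methods for minimizing large sums of convex functions, arXiv:1811.05730, 2018.

[3] R. Bollapragada, R. H. Byrd, J. Nocedal, Exact and inexact subsampled Newton methods for optimization, IMA J. Numer. Anal. 39, 2019.

[4] R. H. Byrd, G. M. Chin, J. Nocedal, Y. Wu, Sample size selection in optimization methods for machine learning, Math. Program. 134, 2012.

[5] M. Dereziński, D. Mahajan, S. S. Keerthi, S. V. N. Vishwanathan, M. Weimer, Batch-Expansion Training: an efficient optimization framework, AISTATS, 2018.

[6] V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, NIPS, 2016.

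[7] M. P. Friedlander, M. Schmidt, Hybrid deterministic-stochastic methods for data fitting, SIAM J. Sci. Comput. 34, 2012.

[8] D.-H. Li, M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, Optim. Methods Softw. 13, 2000.

[9] R. Livni, The sample complexity of gradient descent in stochastic convex optimization, NeurIPS, 2024.

[10] A. Mokhtari, H. Daneshmand, A. Lucchi, T. Hofmann, A. Ribeiro, Adaptive Newton method for empirical risk minimization to statistical accuracy, NIPS, 2016.

[11] Y. Saad, Iterative Methods for Sparse Linear Systems, 2nd ed., SIAM, 2003.

[12] M. Schliserman, U. Sherman, T. Koren, The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization, arXiv:2401.12058, 2024.

[13] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan, Stochastic convex optimization, COLT, 2009.

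[14] S. Vansover-Hager, T. Koren, R. Livni, Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization, arXiv:2505.08306, 2025.
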